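# Tight Bounds for Binary Testing by Information Gain per Unit Cost

Claude

*Autonomous unpublished manuscript*

**Summary.** A standard way to identify one of $M$ objects by binary tests is to choose, at each stage, the test giving the most information per unit cost. Garey and Graham analyzed this *splitting algorithm* for equal probabilities and equal costs, and asked what happens otherwise. We determine its worst-case ratio to the optimal expected cost, up to absolute constant factors, as a function of $M$, the spread of the probabilities and the spread of the costs. When the probabilities and the costs may each differ by a factor $M$, the ratio is asymptotic to $\ln M\,\ln\ln M$. The algorithm therefore lacks the logarithmic guarantee known for other greedy rules. The lower bound in this case survives a lookahead of $M^{1-\delta}$ tests, for any fixed $\delta>0$.

## Introduction

When diagnostic tests differ in cost, it is natural to divide the Shannon information of each test by its cost and apply the test with the largest quotient. This rule has long been used in fault diagnosis [9, 14] and in the induction of decision trees [13]. Garey and Graham [5] showed that it can miss the optimum by a factor of order $\ln M/\ln\ln M$, even when all $M$ objects are equally likely and all tests cost the same. They closed by asking about unequal probabilities and costs.

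With equal costs the rule simply picks the most even split, and it is now well understood. With unequal costs it matters how evenness is measured. The logarithmic guarantees proved since [5] use measures other than information, and one might expect them to hold for information as well.

We show that they do not. If probabilities differ by at most a factor $\sigma$ and costs by at most a factor $\gamma$, the worst-case ratio has the exact order
$$\min\Big\{M,\ \frac{\ln M}{\ln(2+\gamma^{-1}\ln M)}+\ln\sigma+\ln\mu\,\ln\ln(e\mu)\Big\},\qquad \mu=\min\{M,\sigma,\gamma\}.$$
The last term of the sum vanishes if either the probabilities or the costs are equal. When the other two terms are negligible beside it, it gives the ratio asymptotically, with constant 1.

## Notation and Definitions

We follow the notation of [5] where possible. A *problem* consists of:

(a) a finite set $\Theta$ of at least two objects, one of which is the unknown $\theta$;

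(b) a positive probability for each object;

(c) a family of *tests* $T\subseteq\Theta$ which separates every pair of objects, where applying $T$ reveals whether $\theta\in T$;

(d) a positive cost $C(T)$ for each test.

We write $p(S)$ for the probability of a set $S$, and $p(T\mid S)$ for conditional probability. A *testing procedure* is a decision tree which identifies $\theta$. We assume that every test in a decision tree properly splits the set of objects reaching it. The least expected cost of a testing procedure is denoted by $K_0$.

Let $[x]$ be the integer part of $x$, and put
$$H(x)=-x\ln x-(1-x)\ln(1-x),\qquad g(x)=H(x)/x .$$
By concavity, $g$ is decreasing. For the same reason $-(1-x)\ln(1-x)/x$ is decreasing; it tends to $1$ at $0$ and equals $\ln 2$ at $1/2$. Hence
$$1<\ln(2/x)\le g(x)\le\ln(e/x)\qquad(0<x\le 1/2).\tag{1}$$

When $S$ is the set of remaining possibilities, the *splitting algorithm* applies a test maximizing
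$$H(p(T\mid S))/C(T).$$
Let $K^*$ and $K'$ be the least and greatest expected costs it can produce, over all ways of breaking ties.

*Example.* Let $\theta_0,\theta_1,\theta_2$ have probabilities $0.8,\,0.1,\,0.1$, and let the tests $\{\theta_0\},\{\theta_1\},\{\theta_2\}$ cost $10,\,6,\,6$. Since $H(0.1)/6>0.054>H(0.2)/10$, the algorithm starts with a cheap test and pays $6+0.9\cdot6=11.4$. Starting with $\{\theta_0\}$ costs $10+0.2\cdot 6=11.2$.

Let $\mathcal P(M,\sigma,\gamma)$ be the class of problems with at most $M$ objects, $p_{\max}/p_{\min}\le\sigma$ and $C_{\max}/C_{\min}\le\gamma$. Let $R^*(M,\sigma,\gamma)$ and $R'(M,\sigma,\gamma)$ be the suprema of $K^*/K_0$ and $K'/K_0$ over this class, so that $1\le R^*\le R'$. Throughout,
$$\mu=\min\{M,\sigma,\gamma\},\qquad A=\frac{\ln M}{\ln(2+\gamma^{-1}\ln M)},\qquad B=\ln\mu\,\ln\ln(e\mu).$$

The rule is sometimes strengthened by looking ahead [13, 15]. We use the following version. A *plan* for $S$ is a decision tree on $S$ of depth between $1$ and $k$, which need not identify $\theta$. Its *gain* is the entropy of its outcome and its *cost* is its expected cost, both conditional on $\theta\in S$. The *$k$-step splitting algorithm* finds a plan with the greatest gain per unit cost, applies its first test, and plans again. For $k=1$ this is the splitting algorithm.

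## Known Results for Equal Costs and for Other Rules

Suppose first that all costs are 1. Garey and Graham [5] proved that $R^*(M,1,1)=\Omega(\ln M/\ln\ln M)$. Their upper bound was extended by Loveland [12] and by Kosaraju, Przytycka and Borgstrom [10]; see also Dasgupta [3]. Li, Liang and Mussmann [11] proved that
$$\frac{K'}{K_0}\le \frac{12\ln(1/p_{\min})}{\ln K_0}+\ln\frac{p_{\max}}{p_{\min}},$$
which shows that the lower bound of [5] has the right order.

For unequal costs, the rule most often analyzed maximizes $q(1-q)/C(T)$, where $q=p(T\mid S)$. Adler and Heeringa [1] proved a logarithmic ratio for it when the probabilities are equal. The general result is the following.

**Theorem** (Guillory and Bilmes [6]). *A procedure which always chooses a test within a factor $\rho\ge1$ of maximizing $q(1-q)/C(T)$ has expected cost at most $12\rho K_0\ln(1/p_{\min})$.*

Thus this rule has ratio $O(\ln M)$ whenever $\sigma$ is polynomial in $M$. Other algorithms achieve $O(\ln M)$ for all probabilities and costs [7, 16].

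The splitting algorithm satisfies the hypothesis of the theorem with $\rho=O(\ln(1/p_{\min}))$, so its ratio is $O(\ln^2(1/p_{\min}))$. We know of no better published bound for it with general costs. None of these results is needed in the proofs below.

## Lower Bounds

Our main example adapts Chvátal's example for weighted set covering [2], in which singletons of cost about $1/j$ are preferred to one set of cost 1. Information overvalues a very uneven split by a logarithmic factor. The singletons can therefore be made more expensive and still be chosen.

**Theorem 1.** *Fix $0<\delta\le1$. For every sufficiently large integer $W$ there is a problem in $\mathcal P(W,W,W)$ with the following property. If $1\le k\le W^{1-\delta}$, every procedure produced by the $k$-step splitting algorithm has an expected cost $K$ satisfying*
$$\frac K{K_0}\ge \ln W\,\big(\ln\ln W-\ln\ln\ln W-O(1)\big).$$
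*The implied constant depends only on $\delta$.*

*Proof.* Put $n=[W/\ln^2W]$ and $\beta=W\ln W/(W+n)$. There is one object $\theta_0$ of probability $W/(W+n)$, and there are $n$ *light* objects $\theta_1,\dots,\theta_n$ of probability $1/(W+n)$. The tests are the singletons $T_j=\{\theta_j\}$, with costs
$$C_0=1,\qquad C_j=\frac{\beta}{j\ln(15W/j)}\quad(1\le j\le n).$$
Since $x\ln(15W/x)$ increases on $[1,W]$, we have for large $W$
$$1>C_1>\dots>C_n\ge\frac{\beta}{W\ln15}\ge\frac1W .$$
So the problem belongs to $\mathcal P(W,W,W)$.

Let $j_0=\lceil k\ln(eW)\rceil$, which is at most $n$ for large $W$. Suppose that $S$ consists of $\theta_0$ and $j\ge j_0$ light objects. We claim that no best plan for $S$ contains $T_0$.

Some light object of $S$ has index at least $j$. The plan which tests only this object has gain per unit cost at least
$$\frac{H(1/(W+j))}{C_j}>\frac{\ln W}{(W+n)\,C_j}=\frac jW\ln\frac{15W}j.\tag{2}$$

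Now consider a plan containing $T_0$. This test splits only sets containing $\theta_0$, so it is applied when $\theta=\theta_0$. The cost of the plan is therefore at least $W/(W+j)$.

Any positive answer identifies $\theta$, so the plan is just a list of at most $k$ tests. It partitions $S$ into $\{\theta_0\}$, some number $r<k$ of light singletons, and the rest. By (1) and the inequality $-(1-x)\ln(1-x)\le x$, its gain is at most
$$H\Big(\frac j{W+j}\Big)+\frac j{W+j}\cdot\frac{r\ln(ej)}{j}\le\frac j{W+j}\Big(\ln\frac{2eW}j+1\Big)\le\frac j{W+j}\ln\frac{15W}j .$$
Here we used $r\ln(ej)\le j_0\le j$ and $2e^2<15$. The gain per unit cost is thus at most the right side of (2), which proves the claim.

When $\theta=\theta_0$, the algorithm therefore applies at least $n-j_0+1$ different tests from $T_1,\dots,T_n$. Their total cost is at least
$$\sum_{j=j_0}^nC_j\ge\beta\int_{j_0}^{n+1}\frac{dx}{x\ln(15W/x)}=\beta\Big(\ln\ln\frac{15W}{j_0}-\ln\ln\frac{15W}{n+1}\Big).$$
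The expression in parentheses is at least $\ln\ln W-\ln\ln\ln W-O(1)$. Also $p(\theta_0)\beta=(1-O(\ln^{-2}W))\ln W$.

On the other hand, we may apply $T_0$ first and use the other tests only after a negative answer. The same integral gives $\sum_{j\ge1}C_j\le1+\ln W\ln\ln(15W)$, and so
$$K_0\le1+\frac nW\sum_{j\ge1}C_j=1+O\Big(\frac{\ln\ln W}{\ln W}\Big).$$
Dividing the two estimates proves the theorem. ∎

The next theorem supplies the other two terms. Part (a) modifies the construction in [5] by discounting the tests of the good procedure. Part (b) is a form of the familiar bad example for greedy covering (cf. [8]). Its content is essentially known [3, 10, 12], and we include it for completeness.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $M\ge2$ and $\sigma,\gamma\ge1$,*

(a) $R^*(M,1,\gamma)\ge cA$;

(b) $R^*(M,\sigma,1)\ge c\min\{M,\ln\sigma\}$.

*Proof.* (a) Put
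$$n=[\tfrac12\log_2M],\qquad m=\lceil\log_2(2+n/\gamma)\rceil,\qquad s=[n/m].$$
Since $R^*\ge1$, we may assume that $n\ge14$. As $2^m\le2(n+2)$, we then have $m\le n-2$ and $n^22^{m+1-n}\le1$.

The objects are the binary words of length $\ell=n+sm\le2n$, all equally likely. We divide the last $sm$ digits into $s$ blocks of length $m$. A *block test* asks whether a given block equals a given word, and costs 1. A *prefix test* of length $j$, where $m<j\le\ell$, asks whether the first $j$ digits equal a given word. It costs
$$\max\Big\{\frac1\gamma,\ \frac{H(2^{-\min(j,n)})}{H(2^{-m-1})}\Big\}.$$
All costs lie in $[1/\gamma,1]$.

As long as only block tests have been used, the remaining set has the form $\{0,1\}^n\times V_1\times\dots\times V_s$. If some $|V_i|\ge2$, there is a block test with gain per unit cost $H(1/|V_i|)\ge H(2^{-m})$. A prefix test of length $j$ has conditional probability at most $2^{-\min(j,n)}$, so its gain per unit cost is at most $H(2^{-m-1})$.

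The algorithm therefore uses block tests until every block is known. It tries the values of each block one at a time, and each try succeeds with conditional probability $1/|V_i|$. The expected number of tests on one block is thus $\frac12(2^m-1)+1-2^{-m}\ge2^{m-1}$. Hence $K^*\ge s2^{m-1}$.

Using prefix tests instead, we can find the first $m+1$ digits at cost at most $2^{m+1}$, and each later digit with one more test. By (1), $H(2^{-i}x)\le(1+i)2^{-i}H(x)$ for $x\le1/2$ and $i\ge1$. Therefore
$$K_0\le2^{m+1}+\frac{2n}\gamma+\sum_{i\ge1}(1+i)2^{-i}+n^22^{m+1-n}\le2^{m+1}+\frac{2n}\gamma+4\le2^{m+2}.$$
Thus $K^*/K_0\ge s/8\ge n/(16m)$, which is at least a constant multiple of $A$.

(b) Let $r=\min\{[(M-1)/2],[\log_3\sigma]\}$. We may assume that $r\ge1$. Give $\theta_0$ weight $1$, give $\theta_j$ and $\theta_j'$ weight $3^{-j}$ for $1\le j\le r$, and take probabilities proportional to the weights. Then $p(\theta_0)>1/2$. The tests, all of cost 1, are
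$$U=\{\theta_1,\dots,\theta_r\},\qquad U'=\{\theta'_1,\dots,\theta'_r\},\qquad G_j=\{\theta_j,\theta_j'\}.$$

After negative answers to $G_1,\dots,G_{j-1}$, the test $G_j$ contains weight $2\cdot3^{-j}$. Every other test contains less than $\frac32\cdot3^{-j}$ of the remaining weight, and no test contains half of it. So $G_j$ is chosen next, and $K^*\ge r/2$.

Applying $U$ and $U'$, and then $G_1,G_2,\dots$ if necessary, gives $K_0\le2+2\sum_j j3^{-j}\le7/2$. The ratio is at least $r/7$. ∎

## An Upper Bound

These three examples account for the worst behavior of the algorithm. We may scale the costs to lie in $[1,\gamma]$. Put
$$u=\ln(e\mu),\qquad v=\ln(e\sigma),\qquad\Lambda=u+\ln(2u+2).$$

**Theorem 3.** *Every problem in $\mathcal P(M,\sigma,\gamma)$ with costs in $[1,\gamma]$ satisfies*
$$\frac{K'}{K_0}\le\frac{11\ln M}{\ln(2+K_0/\gamma)}+\min\big\{2M,\ \ln\sigma+4+\Lambda(2+\ln v)\big\}.$$

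The proof rests on three lemmas and borrows several devices. Charging tests against entropy is taken from [5, 11], and the majority path below appears in [16]. The comparison of prices with optimal costs follows Feige, Lovász and Tetali [4]. Objects of conditional probability above $1/2$ are treated separately in [3, 6].

Fix an optimal procedure, and let $d(z)$ be the amount it pays when $\theta=z$. Thus $K_0=\sum_zp(z)d(z)$.

Fix also a splitting procedure of cost $K'$. Its *nodes* are the sets $S$ of remaining possibilities at which it applies a test. Any two nodes are nested or disjoint. At a node $S$, let $C_S$ be the cost of the chosen test, and let $q_S\in(0,1/2]$ be the conditional probability of its less likely answer. Call $\pi_S=C_S/H(q_S)$ the *price* at $S$. Then
$$K'=\sum_Sp(S)C_S=\sum_Sp(S)H(q_S)\pi_S.\tag{3}$$
For every node $U$, the chain rule for entropy gives
$$\sum_{S\subseteq U}p(S)H(q_S)\le p(U)\ln M,\tag{4}$$
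because the left side is $p(U)$ times the entropy of $\theta$ given $\theta\in U$.

The *majority path* of a node $S$ starts at the root of the optimal procedure. At each test it follows an answer whose probability given $S$ is at least $1/2$. It ends at some object $z$. Let $c_1,c_2,\dots$ be the costs of its tests. Let $Z_i$ be the set of all objects of $S$ giving the other answer to the $i$th test, and put $b_i=p(Z_i\mid S)\le1/2$.

The sets $Z_i$ cover $S-\{z\}$. Each test on the path was available to the splitting algorithm at $S$, so
$$\pi_SH(b_i)\le c_i\le\gamma,\qquad d(z)=\sum_ic_i.\tag{5}$$

We say that an object $h$ *dominates* $S$ if $p(h\mid S)>1/2$. In that case $z=h$.

**Lemma 1.** *If no object dominates the node $S$, then at least half the probability of $S$ lies on objects with $d\ge\frac12\pi_S\ln(2+\pi_S/\gamma)$.*

*Proof.* Put $w=\pi_S\ln(2+\pi_S/\gamma)$. If $b_i>0$, then $b_i\le H(b_i)\le\gamma/\pi_S$, and (1) gives
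$$g(b_i)\ge\ln\max\{4,\,2\pi_S/\gamma\}\ge\ln(2+\pi_S/\gamma).$$
Hence $c_i\ge wb_i$ for all $i$. In particular, $d(z)\ge w(1-p(z\mid S))\ge w/2$.

An object of $S$ with $d<w/2$ therefore leaves the path at some test $i$. It lies in $Z_i$ and pays at least $c_1+\dots+c_i$, so $b_1+\dots+b_i<1/2$. Taking the largest $i$ that arises, we see that all such objects together have conditional probability less than $1/2$. ∎

**Lemma 2.** *The undominated nodes contribute at most $11K_0\ln M/\ln(2+K_0/\gamma)$ to* (3).

*Proof.* Let $F(\lambda)$ be the sum of $p(S)H(q_S)$ over the undominated nodes with $\pi_S>\lambda$. The contribution in question is $\int_0^\infty F(\lambda)\,d\lambda$. By (4), $F(\lambda)\le\ln M$.

Let $\lambda\ge\lambda_0\ge0$ and $L=\ln(2+\lambda_0/\gamma)$. The maximal nodes $U$ among those counted in $F(\lambda)$ are disjoint. Applying (4) and Lemma 1 to each of them gives
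$$F(\lambda)\le\ln M\sum_Up(U)\le2\ln M\cdot\Pr\{d(\theta)\ge\lambda L/2\}.$$
Consequently
$$\int_0^\infty F(\lambda)\,d\lambda\le\Big(\lambda_0+\frac{4K_0}L\Big)\ln M.\tag{6}$$

Put $x=\sqrt{K_0/\gamma}$. If $x<2$, take $\lambda_0=0$ and use $4/\ln2<11/\ln6$. If $x\ge2$, take $\lambda_0=K_0/x$ and use
$$\frac1x+\frac4{\ln(2+x)}\le\frac5{\ln(2+x)}\le\frac{10}{\ln(2+x^2)}.$$
In either case the stated bound follows. ∎

**Lemma 3.** *The nodes dominated by a given object $h$ contribute at most*
$$p(h)d(h)\min\{2M,\ \ln\sigma+4+\Lambda(2+\ln v)\}$$
*to* (3).

*Proof.* If there are any such nodes, they are the last nodes $S_1\supset\dots\supset S_r$ visited when $\theta=h$. Put $S_{r+1}=\{h\}$ and
$$y_j=\frac{p(S_j-\{h\})}{p(h)}\quad(j\le r+1),\qquad t_j=\frac{y_j-y_{j+1}}{y_j}\quad(j\le r).$$
Every object has probability at least $p(h)/\sigma$. It follows that
$$1>y_1>\dots>y_r\ge1/\sigma,\qquad r\le|S_1|-1<\min\{M,\sigma\}.$$

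Consider one node $S=S_j$, and drop the subscripts on $y,t,q,\pi$. The objects other than $h$ have conditional probability $\varepsilon=y/(1+y)<1/2$, and $q=t\varepsilon$. Let $b$ be the largest $b_i$ on the majority path. Then $0<b\le\varepsilon\le\sum_i b_i$, so (5) gives
$$d(h)\ge\pi\varepsilon\,g(b)\ge\pi H(\varepsilon).\tag{7}$$
In particular, $C_S=\pi H(q)\le d(h)$. Since $p(S)<2p(h)$ and $r<M$, this proves the first bound.

For the second, put $D=\max\{0,\,g(q)-g(b)\}$. We have
$$g(b)\ge g(\varepsilon)=\ln\frac1y+\frac{1+y}y\ln(1+y)\ge\ln\frac ey .$$
Since $C_S=\pi t\varepsilon g(q)$, inequality (7) yields
$$\frac{C_S}{d(h)}\le t\,\frac{g(q)}{g(b)}\le t+\frac{tD}{\ln(e/y)}.\tag{8}$$
We claim that
$$tD\le t\Lambda+1/r.\tag{9}$$

Suppose first that $\mu=\min\{M,\sigma\}$, so that $r\le\mu$. By (1) and $g(b)\ge g(\varepsilon)$, we have $D\le\ln(e/t)$. Hence
$$tD\le t\ln(er)+t\ln\frac1{rt}\le tu+\frac1r .$$

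Suppose next that $\mu=\gamma$. We may assume that $D>0$. Since $\pi H(b)\le\gamma$ and $\pi H(q)=C_S\ge1$,
$$\frac bq\le\gamma\,\frac{g(q)}{g(b)}\le\gamma(1+D).$$
By (1), $D\le\ln(eb/q)\le u+\ln(1+D)$. As $\ln(1+D)\le(1+D)/2$, this implies $D\le2u+1$. Substituting back gives $D\le\Lambda$, and (9) is proved.

Now $p(S_j)=(1+y_j)p(h)$ and $\sum_j y_jt_j=y_1<1$. By (8) and (9), the contribution of $S_1,\dots,S_r$, divided by $p(h)d(h)$, is at most
$$\sum_{j=1}^r(1+y_j)\Big(t_j+\frac{\Lambda t_j}{\ln(e/y_j)}+\frac1r\Big)\le3+\sum_{j=1}^rt_j+\Lambda\Big(1+\sum_{j=1}^r\frac{t_j}{\ln(e/y_j)}\Big).$$
Both $y$ and $y\ln(e/y)$ increase on $(0,1]$. Bounding the terms with $j=r$ by 1, and the others by integrals, we obtain
$$\sum_{j=1}^rt_j\le1+\int_{1/\sigma}^1\frac{dy}y=1+\ln\sigma,\qquad\sum_{j=1}^r\frac{t_j}{\ln(e/y_j)}\le1+\int_{1/\sigma}^1\frac{dy}{y\ln(e/y)}=1+\ln v.$$
This gives the second bound. ∎

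*Proof of Theorem 3.* Sum the bound of Lemma 3 over all objects $h$, using $\sum_h p(h)d(h)=K_0$, and add the bound of Lemma 2. ∎

We can now prove the result stated in the Introduction.

**Theorem 4.** *There are absolute constants $c,c'>0$ such that, for all $M\ge2$ and $\sigma,\gamma\ge1$,*
$$c\min\{M,\,A+\ln\sigma+B\}\le R^*(M,\sigma,\gamma)\le R'(M,\sigma,\gamma)\le c'\min\{M,\,A+\ln\sigma+B\}.$$
*If the parameters vary so that $A+\ln\sigma=o(B)$, then $R^*\sim R'\sim B$. In particular, for fixed $a,b>0$ and $M\to\infty$,*
$$R^*(M,M^a,M^b)\sim R'(M,M^a,M^b)\sim\min\{1,a,b\}\,\ln M\,\ln\ln M.$$

*Proof.* Theorem 1, with $k=1$ and $W=[\mu]$, gives $R^*\ge(1-o(1))B$ as $\mu\to\infty$. Since $R^*\ge1$, it follows that $R^*$ is always at least a constant multiple of $B$. Together with Theorem 2, this proves the lower bound.

Theorem 3 gives $R'=O(M)$ at once. For the other upper bound, note that $A$ and $\Lambda$ are nondecreasing in $M$. We first show that
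$$K'/K_0\le22A+33\ln\sigma+4+\Lambda(2+\ln v),\tag{10}$$
and for this we may assume that there are exactly $M$ objects.

If $\sigma>\sqrt M$, the first term in Theorem 3 is at most $32\ln\sigma$. Otherwise $p_{\max}\le\sigma/M\le M^{-1/2}$. All costs are at least 1, so Shannon's entropy bound gives $K_0\ge\log_2(1/p_{\max})\ge\frac12\ln M$. Since $(2+x/2)^2\ge2+x$ for $x\ge0$, the first term is then at most $22A$. This proves (10).

As $1\le u\le v$ and $B=(u-1)\ln u$, we have
$$u(2+\ln v)=B+2u+\ln u+u\ln(v/u)\le B+4v .$$
The quotient $\Lambda/u$ is bounded, and it tends to 1 as $\mu\to\infty$. Also $A>1/2$. So (10) gives
$$R'\le(\Lambda/u)B+O(A+\ln\sigma),$$
which is the required upper bound. Finally, $A+\ln\sigma=o(B)$ forces $\mu\to\infty$, and the asymptotic statements follow. ∎

For $\sigma=\gamma=1$ we recover the order $\ln M/\ln\ln M$ of [5, 11]. For equal probabilities, the ratio reaches order $\ln M$ as soon as costs may differ by a factor $\ln M$, and it never exceeds that order.

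The extra factor $\ln\ln M$ depends on the exact growth of $H$ near zero. By (1), $H(q)$ is within a factor 2 of $q\ln(e/q)$ for $q\le1/2$. Any smaller fixed power of the logarithm removes the extra factor.

**Theorem 5.** *Let $0\le\alpha<1$ and $\varphi(q)=q\ln^\alpha(e/q)$, with $\varphi(0)=0$. Suppose a procedure always applies a test maximizing $\varphi(q)/C(T)$, where $q$ is the conditional probability of the less likely answer. On any problem in $\mathcal P(M,\sigma,\gamma)$, its expected cost is at most*
$$\Big(8\ln M+\frac{4\ln(2e\sigma)}{1-\alpha}\Big)K_0 .$$

*Proof.* Define prices by $\pi_S=C_S/\varphi(q_S)$, so that (3) and (5) hold with $\varphi$ in place of $H$. Since $\varphi(b)\ge b$, the proof of Lemma 1 applies with $w=\pi_S$. Since $\varphi\le2H$ on $[0,1/2]$, the derivation of (6), with $\lambda_0=0$ and 1 in place of $L$, bounds the contribution of the undominated nodes by $8K_0\ln M$.

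At a dominated node, use the notation of Lemma 3. The function $\varphi(x)/x$ is nonincreasing, so $d(h)\ge\pi\varphi(\varepsilon)$, as in (7). Also $q\ge1/(2\sigma)$ and $\varepsilon\le y$. Hence
$$\frac{C_S}{d(h)}\le \frac{t\,\ln^\alpha(2e\sigma)}{\ln^\alpha(e/y)}.$$
Since $y\ln^\alpha(e/y)$ increases on $(0,1]$, the nodes dominated by $h$ contribute at most
$$2p(h)d(h)\ln^\alpha(2e\sigma)\Big(1+\int_{1/\sigma}^1\frac{dy}{y\ln^\alpha(e/y)}\Big)\le\frac{4\ln(2e\sigma)}{1-\alpha}\,p(h)d(h).$$
Summing over $h$ completes the proof. ∎

## Concluding Remarks

The problem in Theorem 1 has a simple interpretation. There is one likely condition, with an expensive test to confirm it, and there are many rare conditions, each with a cheaper test of its own. The splitting algorithm rules out the rare conditions one by one. Rounding up very small probabilities, as in [6], does not help, since no probability in the example is small enough to be rounded.

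Several questions remain. We have found the leading constant only when the term $B$ dominates. What is it for equal probabilities and unrestricted costs? There (6) gives $K'\le4K_0\log_2M$, while Theorem 2 gives only the order. For the $k$-step algorithm with $k>1$ we have proved only a lower bound. Does it obey the upper bound of Theorem 4, or can looking ahead make the worst case worse?
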